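# The Oracle Complexity of Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that can reset to previously visited states needs only polynomially many samples under $Q^\star$-realizability and coverability (Mhammedi, Foster and Rakhlin, 2024). The known algorithm searches the entire value function class, and it was left open whether an efficient one exists. We answer this question for learners that access the class through supervised learning oracles. Up to logarithmic factors in the exponent, the optimal cost at horizon $H$ is $\exp(\sqrt H)$.

1. Every learner needs $2^{\Omega(\sqrt H)}$ samples and oracle examples. This holds with two actions, a Bellman complete class, polynomial coverability, and an oracle that minimizes arbitrary per-state losses to exponential accuracy.
2. A new algorithm, *Certified Lookahead*, has cost $2^{\widetilde O(\sqrt H)}$ under realizability and coverability alone.

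The lower bound is unconditional and allows unlimited computation between oracle calls.

## 1 Introduction

A successful recipe in reinforcement learning combines a simulator with supervised learning. The learner returns to promising states, searches from them, and trains a predictor on what it finds (Silver et al., 2018; Ecoffet et al., 2021). Mhammedi, Foster and Rakhlin (2024) developed a theory for this recipe with general value function classes.

Their algorithm SimGolf has polynomial sample complexity under two weak assumptions: the class contains $Q^\star$, and the MDP has small *coverability* (Xie et al., 2023). It relies on global optimism, a nonconvex search that couples all layers. Their second algorithm, RVFS, needs only regression and constrained linear optimization, one layer at a time. It pays with a stronger structural assumption, pushforward coverability, together with an action gap or all-policy realizability. They list closing this gap as an open problem.

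There was reason for hope. In Block MDPs, regression does not suffice for exploration (Golowich, Moitra and Rohatgi, 2024), but it does once resets are allowed (Rohatgi and Foster, 2025). The question is how far this extends.

> *Are resets and supervised learning enough to learn efficiently under realizability and coverability?*

### 1.1 Contributions

**No oracle-efficient algorithm exists.** Theorem 3.1 gives instances that SimGolf solves with polynomially many samples, but on which every oracle-based learner pays $2^{\Omega(\sqrt H)}$. The oracle can perform regression, cost-sensitive classification, and constrained optimization of the kind used by RVFS.

**A matching algorithm.** Theorem 4.1 gives an algorithm of cost $2^{\widetilde O(\sqrt H)}$ under exactly the assumptions of SimGolf. To our knowledge, it is the first oracle-based guarantee under these assumptions that is subexponential in $H$. It replaces optimism with a linear certificate that bounds the value of every policy in a lookahead tree.

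**Paper organization.** Section 2 defines the model. Section 3 presents the lower bound and Section 4 the algorithm. Section 5 lists open problems. The appendix contains further related work and the proofs.

## 2 Setup: Local Simulators and Optimization Oracles

We consider an MDP with countable layers $\mathcal X_1,\dots,\mathcal X_H$, a single terminal state in layer $H+1$, and $A\ge2$ actions. Rewards lie in $[0,1]$ and are scaled so that $Q^\star\le1$. We write $J(\pi)$ for the expected return of $\pi$ and $d_h^\pi$ for its occupancy measure.

The learner has a *local simulator*. It may draw an initial state, or draw a reward and next state from any state it has observed, under any action.

There are finite classes $\mathcal Q_h$ of $[0,1]$-valued functions on state-action pairs, with $\mathcal Q_{H+1}=\{0\}$ and $\mathcal Q=\prod_h\mathcal Q_h$. For $f\in\mathcal Q_h$, let $V_f(x)=\max_af(x,a)$ and let $\pi_f$ be its greedy policy.

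**Assumption 2.1 (Realizability).** $Q_h^\star\in\mathcal Q_h$ for every $h$.

**Assumption 2.2 (Coverability).** There are distributions $\mu_h$, unknown to the learner, with $d_h^\pi\le C_{\rm cov}\,\mu_h$ for all $\pi$ and $h$.

The class is *Bellman complete* if $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for every $h$, where $\mathcal T_h$ is the Bellman optimality operator.

### 2.1 The Oracle Model

An *empirical loss* of size $n$ at layer $h$ has the form
$$L(f)=\frac1n\sum_{i=1}^n\ell_i\big(f(x_i,\cdot)\big).$$
Here $x_i\in\mathcal X_h$ are observed states, and the learner chooses the functions $\ell_i:[0,1]^A\to[0,1]$.

**Definition 2.3 (Oracle with tolerance $\gamma$).** The oracle answers two kinds of query with a function $f\in\mathcal Q_h$.

- *Unconstrained.* Given any empirical loss $L_0$, the answer satisfies $L_0(f)\le\min_{g\in\mathcal Q_h}L_0(g)+\gamma$.
- *Constrained.* The query consists of losses $L_0,\dots,L_r$ on a common list of states, with $r\le H$ and all $\ell_i$ convex, and thresholds $b_1,\dots,b_r$. Call $g\in\mathcal Q_h$ feasible if $L_j(g)\le b_j$ for all $j\ge1$. If a feasible $g$ exists, the answer satisfies $L_j(f)\le b_j+\gamma$ for all $j\ge1$, and $L_0(f)\le L_0(g)+\gamma$ for every feasible $g$.

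Unconstrained queries include weighted regression on $f$ or $V_f$, and cost-sensitive classification over the policies $\pi_f$. Constrained queries include linear optimization over a square-loss confidence set.

The learner knows $H$, $A$, $C_{\rm cov}$ and a bound on $\log|\mathcal Q|$. It accesses $\mathcal Q$ only through the oracle, and may evaluate the answers anywhere. Its *cost* is the number of simulator samples plus the total size of its queries. It outputs a policy $\hat\pi$ that runs without the simulator or the oracle.

## 3 A Lower Bound for Oracle-Based Learning

With resets, a learner can try two actions at one state and ask the oracle to distinguish their descendants. Coverability forces the two groups of descendants to overlap, so functions unrelated to $Q^\star$ cannot always tell them apart. If $Q^\star$ can, the oracle will reveal it.

We therefore need an MDP in which actions matter greatly, yet one action has no effect on the law of $Q^\star$ a few rounds later under uninformed play.

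### 3.1 Construction

Let $b$ be a large integer, and put $D=2^b$, $R=D^2b$ and $H=Rb=(Db)^2$. An episode has $R$ rounds. In round $t$, the learner takes $b$ binary actions, which spell a *move* $c_t\in[D]$. Set
$$q=\tfrac1D,\quad \rho=H^{-2},\quad \kappa=\tfrac{1-q}2,\quad \lambda=1-4q,\quad j_{\max}=\lfloor D/25\rfloor,$$
$$\upsilon=1-\kappa-\kappa q(1-q),\qquad m_\circ=2\lambda\upsilon,\qquad \beta=(1-m_\circ)/\kappa .$$
For $i\in\{0,1\}$ and $j\in[j_{\max}]$, define
$$m_{0,1}=m_\circ\Big(1-\frac{4q}\beta\Big),\quad m_{1,1}=m_\circ-2\lambda\kappa^2,\quad m_{i,j+1}=\frac{\lambda m_{i,j}-qm_\circ}{1-q},\quad y_{i,j}=\frac{\upsilon-m_{i,j}}{\kappa^2}.$$

**Latent dynamics.** The latent state $s_t$ is either the absorbing dead state $\dagger$ or a pair (type, secret). The type is *safe* or *risky* $(i,j)$. The secret $z\in[D]$ is uniform and is redrawn every round. Let $\mathcal S$ be the set of living states.

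After each move, the state dies with probability $\rho$. Otherwise its type changes as follows.

| Current type and move | Next type |
|---|---|
| safe, any move | risky $(0,1)$ w.p. $\beta$, else safe |
| risky $(i,j)$, move $=z$ | risky $(i,\min\{j+1,j_{\max}\})$ w.p. $1-q$, else safe |
| risky $(i,j)$, move $\ne z$ | dead w.p. $1/2$, risky $(1,1)$ w.p. $y_{i,j}/2$, else safe |

The state $s_1$ is drawn from a fixed safe state $s_0$.

**Observations.** Each round draws an independent uniform *nonce* $\xi_t\in\{0,1\}^H$. In round $t$, the observed state is
$$x=\big(\xi_{1:t},\ c_{t-2},\ c_{t-1},\ \text{the bits of }c_t\text{ played so far},\ \sigma_{\xi_{1:t}}(s_t)\big).$$
The moves $c_{-1},c_0$ are fixed dummies. The masks $\sigma_\xi$ are independent uniform permutations of $\mathcal S\cup\{\dagger\}$. They are drawn once and determine the instance.

**Rewards.** The *label* of a latent state is $\dagger$ if it is dead, $0$ if it is safe, and its secret if it is risky. For a label $l$ and a bit string $\mathbf a$, let
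$$\psi(l,\mathbf a)=\begin{cases}0&l=\dagger,\\ 1&l=0\text{, or }\mathbf a\text{ is a prefix of the secret }l,\\ 1/2&\text{otherwise.}\end{cases}$$
The only reward is $\psi(\mathrm{label}(s_R),c_R)$, paid at the last step. Playing the secret is optimal. So in round $t$,
$$Q^\star(x,a)=(1-\rho)^{R-t}\,\psi\big(\mathrm{label}(s_t),\ \text{the bits played so far, followed by }a\big).\tag{1}$$

Guessing a secret avoids death now but raises $j$, which makes later rounds riskier. The constants make these two effects cancel exactly under uninformed play, unless $j$ is near its cap. The index $j$ does not appear in $Q^\star$.

### 3.2 Main Result

**Theorem 3.1 (Lower bound).** *For all large $b$, each MDP above can be equipped with a class $\mathcal Q$ and an oracle of tolerance $2^{-H}$ so that the following hold.*

1. *$A=2$, $C_{\rm cov}\le H^3$ and $J(\pi^\star)\ge1-1/H$.*
2. *$\mathcal Q$ is realizable and Bellman complete, and $\log|\mathcal Q|\le H^{O(1)}$.*
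3. *Every learner of cost at most $2^{\sqrt H/100}$ has $\mathbb E[J(\hat\pi)]\le2^{-\sqrt H/100}$. The expectation is over the masks and the run.*

**Proof sketch.** The class consists of $Q^\star$ and a family of *decoys* that ignore the masked coordinate. Until the learner sees a reward or the oracle needs $Q^\star$, its view is independent of the latent states in its search tree.

Suppose $Q^\star$ beats every decoy on some query with probability at least $2^{-H}$, and condition on this event. The conditioning carries at most $H$ bits of information. We construct a random decoy with a polynomial-size description whose label at each state has exactly the conditional law of the true label. It has the same expected loss as $Q^\star$, which gives a contradiction.

### 3.3 Implications

**Exogenous Block MDPs.** The instances are Exogenous Block MDPs (Efroni et al., 2022), with exogenous state $\xi_{1:t}$ and at most $D^5$ endogenous states per layer. A realizable value class and resets therefore do not make this model oracle-efficiently learnable.

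**Other oracles.** The proof shows that, with high probability, $Q^\star$ never beats the best decoy by more than $2^{-H}$ on a loss the learner forms. It therefore also covers improper and online learning oracles, which can be run on the decoys alone. It covers oracles for a state-value class, as in RVFS, by applying the same argument to the functions $V_f$ and their mixtures.

## 4 A Matching Algorithm

### 4.1 Algorithm

Fix $\varepsilon,\delta\in(0,1)$ and let $\mathsf P=C_{\rm cov}AH\log(e|\mathcal Q|/\delta)/\varepsilon$. Set
$$L=\lceil\sqrt H\rceil,\qquad\eta=\frac{\varepsilon}{20H^2},\qquad W=\frac{AHC_{\rm cov}}\eta,\qquad K=\lceil W/\eta\rceil .$$
The sample sizes $M,N,N_1$ are polynomial in $\mathsf P$ and are specified in Appendix E.

**Lookahead trees.** From $x\in\mathcal X_t$, grow a tree down to layer $t^+=\min\{t+L,H+1\}$. At each node $v$ and action $a$, sample a set $\mathrm{ch}(v,a)$ of $M$ children with their rewards. Let $n$ be the number of nodes.

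The tree is itself an MDP. For a function $g$ on its leaves, let $\mathsf{val}(g)$ be its optimal value with terminal reward $g$. Let $\mathsf{reach}(g)$ be the same value with the intermediate rewards removed.

We want $\mathsf{val}(V^\star)$, but can afford to estimate $V^\star$ at only polynomially many leaves. So we build a function $U$ for which $\mathsf{reach}((V_f-U)_+)$ is small for every plausible $f$. This quantity is not an empirical loss, so the oracle cannot check it directly.

**Certificates.** A certificate $\Lambda$ assigns a vector $\Lambda_v\in[0,1]^{\rm leaves}$ to each node $v$. Let $\Theta$ be the polytope of certificates such that

- $\Lambda_u=\theta_u\mathbf 1_u$ at every leaf $u$, for some $\theta\in[0,1]^{\rm leaves}$;
- $\mathsf{reach}(1-\theta)\le2\eta$;
- $\|\Lambda_{\rm root}\|_1\le2W$.

It is nonempty: take $\theta=1$ and zero vectors at the internal nodes. Define
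$$\mathrm{viol}_{v,a}(\Lambda,g)=\frac1M\sum_{w\in\mathrm{ch}(v,a)}\langle\Lambda_w,g\rangle-\langle\Lambda_v,g\rangle .$$
When all violations are small, $\langle\Lambda_{\rm root},g\rangle$ approximately bounds $\mathsf{reach}(g)$. Each violation is additive over leaves, so the oracle can maximize it.

**Algorithm 1: $\mathsf{Envelope}(\mathcal D)$.** The input is a set of pairs (leaf $u$, upper bound $y$). Start from any $\Lambda\in\Theta$.

1. Set $U=0$. Use the oracle to maximize
$$\langle\Lambda_{\rm root},(V_f-U)_+\rangle-2W\cdot\#\{(u,y)\in\mathcal D:V_f(u)>y\}$$
over $f\in\mathcal Q_{t^+}$. While the answer has value above $\eta$, set $U\leftarrow\max\{U,V_f\}$ and query again.
2. For each $(v,a)$, use the oracle to maximize $\mathrm{viol}_{v,a}(\Lambda,(V_f-U)_+)$ over $f\in\mathcal Q_{t^+}$. If no answer has value above $2\eta/L$, return $U$.
3. Otherwise take an offending $(v,a,f)$. Replace $\Lambda$ by its Euclidean projection onto
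$$\{\Lambda'\in\Theta:\mathrm{viol}_{v,a}(\Lambda',(V_f-U)_+)\le\eta/L\},$$
and go to step 1. Abort if this set is empty or the number of projections exceeds $2n^3L^2/\eta^2$.

**Algorithm 2: $\mathsf{Eval}(x)$.** Return $0$ if $x$ is terminal. Otherwise grow a fresh tree from $x$ and set $\mathcal D=\emptyset$. For $k=1,\dots,K$:

1. Set $U_k=\mathsf{Envelope}(\mathcal D)$. If it aborts, return $1$.
2. Let $\pi_k$ be a tree policy attaining $\mathsf{val}(U_k)$. Draw $N$ leaves $u$ independently from $\pi_k$, and add each $(u,\mathsf{Eval}(u))$ to $\mathcal D$.

Finally, return $\min\{1,\ \min_k\mathsf{val}(U_k)+8\eta\}$.

**Algorithm 3: Certified Lookahead.** For $h=1,\dots,H$:

1. Draw $x_1,\dots,x_{N_1}\in\mathcal X_h$ by running $\hat\pi_{1:h-1}$.
2. For each $i$ and $a$, sample $(r,x')$ from $(x_i,a)$ and set $\widehat Q_i(a)=r+\mathsf{Eval}(x')$.
3. Use the oracle to maximize $\frac1{N_1}\sum_i\widehat Q_i(\pi_f(x_i))$ over $f\in\mathcal Q_h$. Set $\hat\pi_h=\pi_f$.

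### 4.2 Main Result

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold and the oracle has tolerance at most $\mathsf P^{-c\sqrt H}$, for a sufficiently large absolute constant $c$. With probability at least $1-\delta$, Certified Lookahead returns $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\varepsilon$.*

*It makes only unconstrained queries and has cost $\mathsf P^{O(\sqrt H)}$. The number and size of the convex quadratic programs it solves are also $\mathsf P^{O(\sqrt H)}$.*

For constant $\varepsilon$ and $\delta$, the instances of Theorem 3.1 have $\mathsf P=H^{O(1)}$, and their oracles are accurate enough for Theorem 4.1. The optimal cost on them lies between $2^{\Omega(\sqrt H)}$ and $2^{O(\sqrt H\log H)}$.

## 5 Conclusion and Open Problems

Under realizability and coverability, resets give polynomial sample complexity, but reducing the problem to supervised learning costs $\exp(\widetilde\Theta(\sqrt H))$. Our lower bound concerns black-box access through single-state losses. It does not rule out algorithms that exploit the structure of a particular class. Three questions remain.

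- Does an oracle for losses on pairs of states permit polynomial cost?
- Does all-policy realizability, or a gap with unique optimal actions, permit polynomial cost under coverability? Our instances have neither property.
- Can general Exogenous Block MDPs be learned efficiently with resets and an oracle for a *decoder* class? A decoder would expose the index $j$ that our construction hides.

## A Additional Related Work

**Oracle lower bounds.** The closest precedent is Golowich, Moitra and Rohatgi (2024). They defeat regression oracles using *open-loop indistinguishability*: all action sequences induce the same latent distribution. That property averages over states, and resets circumvent it. Lemma B.2 is a delayed version of their idea that holds from each individual state the learner is likely to reach.

Rohatgi and Foster (2025) give cryptographic evidence that *realizable* regression is insufficient for Low-Rank MDPs with resets. Those MDPs are pushforward coverable, and that oracle is weaker than ours. Dann et al. (2018) rule out particular algorithms and algorithm templates. Hazan and Koren (2016) prove black-box oracle lower bounds for online learning.

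**Coverability.** Xie et al. (2023) obtain polynomial sample complexity under Bellman completeness, so our instances are statistically easy even without resets. Amortila et al. (2024a,b) use density-ratio or model classes, which our model does not provide. The hardness result of Kane et al. (2022) for linear value functions does not assume small coverability.

**Policy classes.** Krishnamurthy, Li and Sekhari (2025) and Li (2026) prove statistical lower bounds for policy classes. Li obtains an $\exp(\Theta(\sqrt H))$ rate when a pushforward-concentrable reset distribution is given. Our upper bound shares the balance between block length and number of blocks, but is given no exploratory distribution.

**Techniques.** The algorithm uses sparse sampling (Kearns, Mansour and Ng, 2002), the relaxation method (Motzkin and Schoenberg, 1954), and forward training (Ross and Bagnell, 2010). The certificate builds on the description of coverability as a sum of maximal reaching probabilities (Xie et al., 2023).

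# Part I: Proofs for the Lower Bound

Throughout this part, $b$ is sufficiently large and $\gamma=2^{-H}$.

## B The Latent Dynamics

**Lemma B.1.** *We have $\beta\in[7q,9q]$ and $y_{i,j}\in[3q,1/2]$. All of $m_\circ$ and $m_{i,j}$ lie in $[3/8,1]$.*

**Proof.** Expanding the definitions gives
$$\upsilon=\tfrac12+q^2-\tfrac12q^3,\qquad m_\circ=1-4q+2q^2+O(q^3),\qquad\beta=8q+4q^2+O(q^3).$$
Hence $m_{0,1}=\frac12-\frac74q+O(q^2)$ and $m_{1,1}=\frac12-q+O(q^2)$. So $y_{0,1}=7q+O(q^2)$ and $y_{1,1}=4q+O(q^2)$. Whenever $y_{i,j}\in[0,1]$,
$$y_{i,j+1}-y_{i,j}=\frac{q(3m_{i,j}+m_\circ)}{(1-q)\kappa^2}\in(0,11q].$$
By induction, $3q\le y_{i,j}\le8q+11/25\le1/2$. The bounds on $m_{i,j}=\upsilon-\kappa^2y_{i,j}$ follow. ∎

Call a latent state *regular* unless it is risky with $j>j_{\max}-2$. Let $P_c$ be the substochastic transition matrix on $\mathcal S$ under move $c$. Let $m(s)$ equal $m_\circ$ or $m_{i,j}$, according to the type of $s$.

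For $d\in\{0,1,2\}$, let $G_d(s,c)\in\mathbb R^{\{0,\dots,D\}}$ list the probabilities of the living labels $d$ rounds after $s$, when the first move is $c$. A second move does not affect these probabilities, because its secret is fresh. Also define
$$G_3(s)=(1-\rho)^3\lambda\,m(s)\,\mathbf p,\qquad\mathbf p(0)=1-\frac{4q}\kappa,\qquad\mathbf p(z)=\frac{4q^2}\kappa\quad(z\in[D]).$$
Neither $G_0$ nor $G_3$ depends on the move.

**Lemma B.2 (Moves are forgotten after three rounds).**

1. *At every regular $s\in\mathcal S$, and for all moves $c,c'$,*
$$P_cG_{d-1}(\cdot,c')=G_d(\cdot,c)\quad(d=1,2,3),\qquad P_cG_3=(1-\rho)\lambda G_3.$$
2. *For $d\ge1$ and every $s\in\mathcal S$, the entries of $G_d$ are at least $\rho$, and their sum lies in $[1/5,\,1-\rho]$.*
3. *Fix any move sequence. Each $s_t$ is irregular with probability at most $q^{j_{\max}-2}$. The probability that all states are regular and $s_R$ is alive is at most $3\lambda^R$.*

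**Proof.** Write $P_c=(1-\rho)P_c^\circ$. We first check that $P_c^\circ m=\lambda m$ at safe states and at risky states with $j<j_{\max}$. The three rows of the table give
$$(1-\beta)m_\circ+\beta m_{0,1}=\lambda m_\circ,\qquad(1-q)m_{i,j+1}+qm_\circ=\lambda m_{i,j},$$
$$\tfrac12\big[(1-y_{i,j})m_\circ+y_{i,j}m_{1,1}\big]=\lambda\upsilon-\lambda\kappa^2y_{i,j}=\lambda m_{i,j}.$$

Let $\bar P$ be $P_c^\circ$ averaged over the secret, viewed as a matrix on types. Let $\mathbf r$ be the indicator of risky types. Then $\bar P\mathbf 1=\mathbf 1-\kappa\mathbf r$. The function $\bar P\mathbf r$ equals $\beta$ on the safe type and $q(1-q)+\kappa y_{i,j}$ on risky types. Therefore
$$\bar P^2\mathbf 1=\mathbf 1-\kappa\mathbf r-\kappa\bar P\mathbf r=m .$$
Except at $j=j_{\max}$, it follows that
$$\kappa\bar P^2\mathbf r=\bar P^2\mathbf 1-\bar P^3\mathbf 1=m-\bar Pm=4q\,m.$$
So from any such type with a uniform secret, the label probabilities two rounds later are $(1-\rho)^2m\,\mathbf p$. Every living successor of a regular state has such a type. Applying $P_c$ proves the identity for $d=3$. The identity for $P_cG_3$ follows from $P_c^\circ m=\lambda m$, and the cases $d=1,2$ hold by definition.

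For part 2, Lemma B.1 shows that every entry of $G_1$ is at least $q^2$. One-round survival has probability between $(1-\rho)/2$ and $1-\rho$. Since $\rho\le q^4$, this gives the claim for $d=1,2$. For $d=3$, use $3/8\le m\le1$.

For part 3, an irregular state requires the previous $j_{\max}-2$ moves to equal their secrets. The last claim follows by iterating $P_cm\le\lambda m$ and using $3/8\le m\le1$. ∎

## C The Decoys

A *search tree* has a root in round $0$ and at most $2^H$ nodes. Every other node $w$ has a parent $\bar w$, an incoming move $c_w$, and a nonce sequence that extends its parent's by one nonce. The nonce sequences are distinct, and we identify nodes with them.

Latent states are drawn along the edges by the latent dynamics, starting from $s_0$. An event $E$ about these states is *substantial* if $\mathbb P(E)\ge2^{-H}$ and all nodes are regular on $E$.

### C.1 Seeds and Patches

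Fix a target round $k\in[R]$. For $t\le k$, put
$$G_{(t)}=G_{\min\{k-t,3\}}(\cdot,c_t),\qquad\lambda_t=\begin{cases}(1-\rho)\lambda&t\le k-3,\\1&t>k-3.\end{cases}$$
We view $G_{(t)}$ as a matrix with rows indexed by $\mathcal S$. These matrices depend only on the moves $c_{k-2}$ and $c_{k-1}$, which are visible in round $k$. By Lemma B.2, at regular states,
$$P_{c_{t-1}}G_{(t)}=\lambda_tG_{(t-1)}.\tag{2}$$

A *seed* $\omega$ assigns three values to every nonce sequence $w$ of length $t\in[k]$:
$$\chi_w\in\{0,1\},\qquad \zeta_w\in\{\pm1\}^{\mathcal S},\qquad U_w\in[0,1].$$
Under the *base law*, all these values are independent, $\chi_w\sim\mathrm{Ber}(\lambda_t)$, and the others are uniform.

A *patch* $O$ is a partial map from nonce sequences to $\mathcal S\cup\{\dagger\}$. The empty sequence is always patched to $s_0$. Put $\epsilon_0=\rho/(R|\mathcal S|)$.

A pair $(\omega,O)$ labels each round-$k$ state as follows. Let $w_0,\dots,w_k$ be the prefixes of its nonce sequence. Let $w_\tau$ be the longest patched prefix, with value $s$. If $s=\dagger$, or if $\chi_{w_t}=0$ for some $t>\tau$, the label is $\dagger$. Otherwise use $U_{w_k}$ to draw the label from
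$$G_{(\tau)}(s)+\epsilon_0\sum_{t=\tau+1}^k\zeta_{w_t}^\top G_{(t)},\tag{3}$$
giving the remaining mass to $\dagger$. The second term has $\ell_1$ norm at most $\rho$, so (3) is a subprobability vector by Lemma B.2(2).

### C.2 Imitating a Conditional Law

**Lemma C.1.** *There is $B=H^{O(1)}$ with the following property. For every search tree, substantial event $E$ and round $k$, there is a random pair $(\omega,O)$ such that:*

1. *At each round-$k$ node, the label assigned by $(\omega,O)$ has the law of the true label given $E$.*
2. *Let $F$ be any set of pairs with $\mathbb P((\omega,O)\in F)\ge2^{-2H}$. With probability at least $e^{-B-6H}$, a seed $\omega'$ from the base law admits a patch $O'$ with $|O'|\le B$ and $(\omega',O')\in F$.*

**Proof.** We consider only nodes in rounds up to $k$. Let $\nu_w$ be the law of $s_w$ given $E$, restricted to $\mathcal S$ and written as a row vector. Put
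$$\alpha_w=\|\nu_w\|_1,\qquad\Delta_w=\nu_w-\nu_{\bar w}P_{c_w}.$$
Since death is absorbing, $\alpha_w\le\alpha_{\bar w}$.

*Step 1: Information bounds.* Define
$$I_w=\sum_{s\in\mathcal S}\nu_{\bar w}(s)\,\mathrm{KL}\big(\mathrm{Law}(s_w\mid s_{\bar w}=s,E)\,\big\|\,\mathrm{Law}(s_w\mid s_{\bar w}=s)\big).$$
Pinsker's inequality and Cauchy–Schwarz give
$$\|\Delta_w\|_1^2\le2\alpha_{\bar w}I_w.\tag{4}$$

Fix a node $u$. We have $\mathbb P(E\mid s_u=s)\ge2^{-H}\nu_u(s)$. So, given $s_u=s$, conditioning on $E$ changes the law of the subtree below $u$ by KL divergence at most $\log(2^H/\nu_u(s))$. If $s=\dagger$, the divergence is zero.

Average over $s_u$ given $E$, and expand by the chain rule in breadth-first order. By convexity of KL, the term for $w$ is at least $I_w$. Hence
$$\sum_{w\text{ below }u}I_w\le\sum_{s\in\mathcal S}\nu_u(s)\log\frac{2^H}{\nu_u(s)}\le\alpha_u\log\frac{|\mathcal S|2^H}{\alpha_u}.\tag{5}$$

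*Step 2: Heavy and light nodes.* Call the root *heavy* and set $p_{\rm root}=1$. A node $w$ in round $t$ is *light* if $\|\Delta_w\|_1\le\epsilon_0\lambda_tp_{\bar w}$, and then we set $p_w=\lambda_tp_{\bar w}$. Otherwise it is heavy, and we set $p_w=\alpha_w$.

Take a path $w_0,\dots,w_t$ from the root whose last heavy node is $w_\tau$, and choose the move $c_t$ arbitrarily. Write $\lambda_{i,t}=\prod_{i<i'\le t}\lambda_{i'}$. Every $\nu_w$ is supported on regular states, so (2) telescopes to
$$\nu_{w_t}G_{(t)}=\lambda_{\tau,t}\,\nu_{w_\tau}G_{(\tau)}+\sum_{i=\tau+1}^t\lambda_{i,t}\,\Delta_{w_i}G_{(i)}.\tag{6}$$

The left side has mass in $[\alpha_{w_t}/5,\alpha_{w_t}]$. The first term on the right has mass in $[p_{w_t}/5,p_{w_t}]$. The sum has $\ell_1$ norm at most $R\epsilon_0p_{w_t}\le p_{w_t}/10$. Thus, for every node,
$$p_w/10\le\alpha_w\le10p_w.\tag{7}$$

For a non-root heavy node, put $\phi_w=1$. For a light node, put $\phi_w=\|\Delta_w\|_1^2/(\epsilon_0p_w)^2$, with $0/0=0$. In both cases, (4), (7) and $\lambda_t\ge1/2$ give
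$$p_{\bar w}\phi_w\le80I_w/\epsilon_0^2.\tag{8}$$

*Step 3: The random pair.* Draw all $\chi_w$ and $U_w$ from the base law. Declare the root *on*, and proceed down the tree.

- At a heavy node $w$, draw $\tilde s_w$ independently from the law of $s_w$ given $E$. The node is on if $\tilde s_w\ne\dagger$. Patch $w$ to $\tilde s_w$ if $w$ or its parent is on.
- A light node $w$ is on if its parent is on and $\chi_w=1$. In that case, draw $\zeta_w$ with independent coordinates and mean $\Delta_w/(\epsilon_0p_w)$.

Draw all other $\zeta_w$ uniformly.

Each node $w$ is on with probability $p_w$. By induction down the tree, a node is on exactly when its last patch is alive and all later $\chi$'s on its path equal $1$. So the labeling rule uses (3) exactly at the round-$k$ nodes that are on.

Multiply (3) by the indicator that $w_k$ is on and take expectations. The result is the right side of (6) with $t=k$, which equals $\nu_{w_k}G_0$. This proves part 1.

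*Step 4: The total cost is polynomial.* Let
$$Z=\#\{\text{heavy nodes that are on}\}+\sum_{w:\ \bar w\text{ on}}\phi_w .$$
Then $|O|\le Z$.

Call $u$ *negligible* if $\alpha_u<2^{-5H}$. Descendants of negligible nodes are negligible. By (7), the probability that any negligible node is on is at most $10\cdot2^{-4H}$. Let $Z'$ be $Z$ with $\phi_w$ replaced by
$$\phi_w'=\phi_w\mathbf 1\{\bar w\text{ is not negligible}\}.$$

Define recursively
$$Z_u=\sum_{w:\,\bar w=u}\phi_w'+\sum_{\text{light }w:\,\bar w=u}\chi_wZ_w .$$
Then $Z'=\sum_{\text{heavy }u}\mathbf 1\{u\text{ on}\}(1+Z_u)$. The summands are independent, because they involve disjoint sets of random variables.

For negligible $u$, we have $Z_u=0$. For any other $u$, (5), (7) and (8) give
$$\mathbb EZ_u\le\frac1{p_u}\sum_{w\text{ below }u}p_{\bar w}\phi_w\le\frac{800}{\epsilon_0^2}\log(|\mathcal S|2^{6H})\le B_0:=\frac{4000H}{\epsilon_0^2}.$$
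The same inequalities at the root, together with $\alpha_w\le10p_{\bar w}$, give $\sum_{\text{heavy }u}\alpha_u\le1+B_0$.

Put $\vartheta=1/(3HB_0)$. We claim that, if $u$ has height $d$,
$$\log\mathbb Ee^{\vartheta Z_u}\le(1+1/H)^d\,\vartheta\,\mathbb EZ_u\le1/H.$$
The second inequality holds because $d\le H$. For the first, use induction on $d$. If $w$ is a light child and $y=\log\mathbb Ee^{\vartheta Z_w}\le1/H$, then
$$\log\mathbb Ee^{\vartheta\chi_wZ_w}\le\mathbb E[\chi_w](e^y-1)\le(1+1/H)\,\mathbb E[\chi_w]\,y .$$
Summing over the independent children proves the claim.

In particular, $\mathbb Ee^{\vartheta(1+Z_u)}\le2$. Therefore
$$\log\mathbb Ee^{\vartheta Z'}\le\sum_{\text{heavy }u}\alpha_u\le1+B_0 .$$
With $B=(1+B_0+3H)/\vartheta$, Markov's inequality gives $\mathbb P(Z'>B)\le e^{-3H}$.

*Step 5: Change of measure.* Consider the reference law in which the $\tilde s_w$ are drawn as above, while $\omega$ is drawn independently from the base law. Let $\mathcal L$ be the density of our construction with respect to this law.

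Only the signs $\zeta_w$ have been changed. A sign with mean $\mu$ contributes a factor to $\mathcal L$ whose expectation under our construction is $1+\mu^2$. Conditioning on the $\chi$'s and $\tilde s$'s therefore gives $\mathbb E[\mathcal Le^{-Z}]\le1$.

Hence the event $\{Z\le B,\ \mathcal L\le e^{B+3H}\}$ fails with probability at most
$$10\cdot2^{-4H}+2e^{-3H}\le2^{-3H}.$$
Its intersection with $\{(\omega,O)\in F\}$ has reference probability at least
$$e^{-B-3H}(2^{-2H}-2^{-3H})\ge e^{-B-6H}.$$
On this intersection, $O$ is a patch of the required kind. This proves part 2. ∎

### C.3 A Small Class

A *test* for round $k$ consists of:

- a list of at most $2^H$ triples $(\xi_{1:k},c_{k-2},c_{k-1})$;
- for each triple, a loss table from labels to $[0,1]$;
- a threshold in $[0,2]$.

All numbers are multiples of $\gamma/8$. A seed *passes* the test if some patch of size at most $B$ makes the average loss at most the threshold.

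There are $\exp(2^HH^{O(1)})$ tests. Sample $\exp(H^{O(1)})$ seeds independently from the base law. By a union bound, some outcome $\Omega_k$ contains a passing seed for every test whose base probability of being passed is at least $e^{-B-6H}$. Fix such an $\Omega_k$.

Let $h$ be a layer in round $k$. A *pure decoy* is the function (1) with the true label replaced by the label of a pair $(\omega,O)$, where $\omega\in\Omega_k$ and $|O|\le B$. Let $\mathcal F_h$ consist of the convex combinations of at most $H+2$ pure decoys, with weights that are multiples of $4^{-H}$. Then $\log|\mathcal F_h|\le H^{O(1)}$.

**Lemma C.2 (Decoys match every query).** *Fix a search tree and a substantial event $E$. Let $L_0,\dots,L_r$ be the losses of a layer-$h$ query of size at most $2^H$, on states belonging to nodes of the tree. Then some $f\in\mathcal F_h$ satisfies*
$$L_j(f)\le\mathbb E[L_j(Q_h^\star)\mid E]+\gamma\qquad\text{for all }j=0,\dots,r.$$

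**Proof.** First consider one arbitrary loss $L$. On $Q^\star_h$ and on pure decoys, it is an average of functions of the labels. Round these functions down to multiples of $\gamma/8$ to obtain $\tilde L$. Put $\mu=\mathbb E[\tilde L(Q^\star_h)\mid E]$.

By Lemma C.1(1), the random pair has expected rounded loss $\mu$. By Markov's inequality, its rounded loss is at most $\mu+\gamma/8$ with probability at least $\gamma/16\ge2^{-2H}$. Round this threshold up to obtain a test. Lemma C.1(2) and the choice of $\Omega_k$ give a pure decoy with $L\le\mu+3\gamma/8$. This settles $r=0$.

For $r\ge1$, apply this conclusion to every convex combination of $L_0,\dots,L_r$. The minimax theorem gives a distribution over pure decoys under which each $L_j$ has mean at most $\mathbb E[L_j(Q^\star_h)\mid E]+\gamma/2$.

By Carathéodory's theorem, we may take its support to have size at most $r+2$. Rounding the weights changes each mean by at most $(H+2)4^{-H}\le\gamma/2$. The losses are convex, so the corresponding element of $\mathcal F_h$ satisfies the claim. ∎

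## D Proof of Theorem 3.1

**The class.** Put $\mathcal Q_H^0=\mathcal F_H$, and put $\mathcal Q_h^0=\mathcal F_h\cup\mathcal T_h\mathcal Q_{h+1}^0$ for $h<H$. Let $\mathcal Q_h=\mathcal Q_h^0\cup\{Q_h^\star\}$.

The unmasked coordinates evolve independently of the latent state, and rewards vanish before layer $H$. So the functions in $\mathcal Q_h^0$ ignore the masked coordinate, and $\mathcal Q^0_h$ is the same for all masks. Since $\mathcal T_hQ^\star_{h+1}=Q^\star_h$ and $\mathcal T_H0=Q_H^\star$, part 2 follows.

The nonces are uniform under every policy, and the other coordinates take at most $D^5$ values per layer. The uniform distribution therefore witnesses $C_{\rm cov}\le2D^5\le H^3$. Also $J(\pi^\star)=(1-\rho)^R\ge1-1/H$. This proves part 1.

**The oracle.** Given a query, the oracle *proposes* a minimizer of $L_0$ over
$$\{f\in\mathcal Q^0_h:L_j(f)\le b_j+\gamma\text{ for all }j\ge1\},$$
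breaking ties in a fixed order. If the set is empty, it proposes a fixed element of $\mathcal Q_h^0$. It returns the proposal if this is a legal answer, and any legal answer otherwise.

A proposal is illegal only if $Q_h^\star$ is feasible and either the set is empty or $L_0(Q_h^\star)<L_0(\text{proposal})-\gamma$.

**A null run.** Let the learner execute $\hat\pi$ once at the end. Then $\mathbb E[J(\hat\pi)]$ is at most the probability that it ever sees a nonzero reward. Each simulator call that starts a round creates a node, so there are at most $n=2D^{D/100}$ nodes.

In the *null run*, the learner receives uniform nonces, uniform masked coordinates, zero rewards, and the proposals. Afterwards, we draw latent states on its tree by the latent dynamics.

In the real run, a new nonce sequence has a fresh mask. Its masked coordinate is therefore uniform and independent of the past and of the latent state. So the two runs can be coupled to agree unless one of the following occurs in the null run.

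1. Two nonces coincide. This has probability at most $n^22^{-H}$.
2. Some node is irregular. By Lemma B.2(3), this has probability at most $nD^{-(D/25-3)}$.
3. All nodes are regular, and some round-$R$ node is alive. By the same lemma, this has probability at most $3n\lambda^R\le3ne^{-4Db}$.
4. The nonces are distinct, all nodes are regular, and some proposal is illegal.

To bound the last probability, condition on the entire null transcript. This fixes the tree, the queries and the proposals, and leaves the latent states distributed as in Appendix C.

Fix a query. Let $E$ be the event that all nodes are regular and its proposal is illegal. If $\mathbb P(E)\ge2^{-H}$, Lemma C.2 gives $f\in\mathcal F_h$ with $L_j(f)\le b_j+\gamma$ for all $j\ge1$. The proposal's constraint set is then nonempty, so
$$L_0(f)\le\mathbb E[L_0(Q_h^\star)\mid E]+\gamma<L_0(\text{proposal}).$$
This contradicts the choice of the proposal. Hence the fourth event has probability at most $n2^{-H}$.

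The four bounds sum to at most $D^{-D/100}=2^{-\sqrt H/100}$. This proves part 3. ∎

# Part II: Proofs for Certified Lookahead

## E Preliminaries

For $x\in\mathcal X_t$ and $t'\ge t$, define
$$C_{t'}(x)=\sum_{y\in\mathcal X_{t'}}\max_\pi\mathbb P^\pi(x_{t'}=y\mid x_t=x).$$
Call $x$ *wide* if $C_{t^+}(x)>W$. Let $\Gamma(x)$ be the largest probability, over policies started at $x$, of visiting a wide state, including $x$ itself.

**Lemma E.1.** *Under every policy, $C_{t'}(x_t)$ and $\Gamma(x_t)$ are supermartingales in $t$. Moreover, $\mathbb E^\pi\Gamma(x_t)\le\eta/A$.*

**Proof.** The function $\Gamma$ and each summand of $C_{t'}$ are optimal reaching probabilities, which gives the first claim.

For a fixed $y$, one policy maximizes the probability of reaching $y$ from all states. Following $\pi$ and then that policy shows
$$\mathbb E^\pi C_{t^+}(x_t)\le\sum_y\sup_{\pi'}d^{\pi'}_{t^+}(y)\le C_{\rm cov}.$$
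By Markov's inequality and a union bound, every policy visits a wide state with probability at most $HC_{\rm cov}/W=\eta/A$. Apply this to $\pi$ followed by the policy attaining $\Gamma$. ∎

Consider a call to $\mathsf{Eval}$ at $x\in\mathcal X_t$. Its *depth* is $d=\lceil(H+1-t)/L\rceil\le L$.

Each update in step 1 of $\mathsf{Envelope}$ raises $\langle\Lambda_{\rm root},U\rangle$ by more than $\eta$, and this quantity is at most $2W$. So $U$ always lies in the class $\mathcal U$ of maxima of at most $2K$ functions $V_f$, with $f\in\mathcal Q_{t^+}$. The empty maximum is $0$. For $U\in\mathcal U$, define
$$S(U)=\{y\in\mathcal X_{t^+}:U(y)>V^\star(y)+\Gamma(y)+13(d-1)\eta\}.$$

Let $\mathcal G$ consist of the following functions on $\mathcal X_{t^+}$:

- the constant $1$ and the function $\Gamma$;
- all $(V_f-U)_+$ with $f\in\mathcal Q_{t^+}$ and $U\in\mathcal U$;
- the indicators of all sets $S(U)\setminus\bigcup_iS(U_i)$, where $U,U_i\in\mathcal U$ and the union has at most $K$ terms.

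This class is fixed before the tree is drawn, and $\log|\mathcal G|=O(K^2\log(e|\mathcal Q|))$.

**Parameters.** For a large absolute constant $c_0$, set $\delta'=\delta e^{-c_0\mathsf P^2}$ and choose
$$N\ge\frac K\eta\log\frac{2K|\mathcal U|}{\delta'},\qquad M\ge\frac{c_0AW^2L^2}{\eta^4}\log\frac{nA|\mathcal G|}{\delta'},\qquad N_1\ge\frac{c_0A^2}{\eta^2}\log\frac{eH|\mathcal Q|}\delta .$$
Since $n\le2(AM)^L$, all three can be taken polynomial in $\mathsf P$.

Every objective in Algorithms 1 and 3 becomes an empirical loss after an affine rescaling by a factor $\mathsf P^{O(L)}$. The assumed tolerance therefore optimizes each objective to within $\eta/L$.

**Lemma E.2 (Good trees).** *With probability at least $1-\delta'/2$, the tree grown from $x$ satisfies the following.*

1. *$|\mathsf{val}(V^\star)-V^\star(x)|\le\eta$.*
2. *$\mathsf{reach}(g)\le\max_\pi\mathbb E^\pi[g(x_{t^+})\mid x]+\eta$ for all $g\in\mathcal G$.*
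3. *If $x$ is not wide, some $\Lambda^\star\in\Theta$ has $\mathrm{viol}_{v,a}(\Lambda^\star,g)\le\eta/L$ for all $v$, $a$ and $g\in\mathcal G$.*

**Proof.** For parts 1 and 2, apply Hoeffding's inequality at every node and action to the relevant true value function, including the reward in part 1. With the required probability, all empirical backups are accurate to $\eta/L$. Induction up the tree gives both claims.

For part 3, we construct $\Lambda^\star$ by routing separately toward each final state.

*Construction.* Put $W'=W/\eta$. Call a state $z$ *blocked* if $C_{t^+}(z)>W'$. States in layer $t^+$ are never blocked. Define a measure $e_z$ on $\mathcal X_{t^+}$ as follows. In layer $t^+$, it is the point mass at $z$. At blocked states it is zero. At all other states,
$$e_z(y)=\max_a\mathbb E[e_{z'}(y)\mid z,a].$$
Let $a(z,y)$ be a maximizing action. By induction, $e_z(y)$ is at most the maximal probability of reaching $y$ from $z$. Hence $\|e_z\|_1\le W'$.

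Write $x_v$ for the state at node $v$. Let $\Lambda_u^\circ=\mathbf 1_u$ at leaves and $\Lambda_v^\circ=0$ at blocked nodes. At other nodes, let
$$\Lambda_v^\circ(u)=\sum_a\frac1M\sum_{w\in\mathrm{ch}(v,a)}\Lambda_w^\circ(u)\,\mathbf 1\{a(x_v,x_u)=a\}.$$
Set $\Lambda_v^\star=0$ if $v$ has a blocked ancestor, and $\Lambda^\star_v=\Lambda_v^\circ$ otherwise.

*Concentration.* We claim that for every fixed $g:\mathcal X_{t^+}\to[0,1]$, conditionally on $x_v$, the variable $\langle\Lambda_v^\circ,g\rangle$ has mean $\langle e_{x_v},g\rangle$ and is sub-Gaussian with variance proxy $\sigma^2=AW'^2/M$.

This is immediate at leaves and blocked nodes. At another node, put $g_a(y)=g(y)\mathbf 1\{a(x_v,y)=a\}$. Then
$$\langle\Lambda_v^\circ,g\rangle=\sum_a\frac1M\sum_{w\in\mathrm{ch}(v,a)}\langle\Lambda_w^\circ,g_a\rangle .$$
The mean is correct by induction and the choice of $a(x_v,y)$.

Given $x_v$, the $AM$ terms are independent. Each has variance proxy at most $\sigma^2+W'^2/4$, because its mean given $x_w$ lies in $[0,W']$. The whole expression therefore has proxy at most $A(\sigma^2+W'^2/4)/M$. Since $M\ge2A$, this is at most $\sigma^2$, proving the claim.

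*Violations.* Suppose $v$ is unblocked. The average of $\langle\Lambda_w^\circ,g\rangle$ over $\mathrm{ch}(v,a)$ also has proxy at most $\sigma^2$. By the definition of $e$, its mean is at most $\langle e_{x_v},g\rangle$. A union bound gives $\mathrm{viol}_{v,a}(\Lambda^\circ,g)\le\eta/L$ for all unblocked $v$, all $a$ and all $g\in\mathcal G$.

The same bound holds for $\Lambda^\star$ at every node, since its violations vanish at and below blocked nodes.

*Membership in $\Theta$.* Taking $g=1$ gives $\|\Lambda^\star_{\rm root}\|_1\le W+1\le2W$.

The vector $1-\theta^\star$ indicates the leaves with a blocked ancestor. The function $F=\min\{1,C_{t^+}/W'\}$ is a supermartingale under every policy. It equals $1$ at blocked states and is at most $\eta$ at $x$. By Hoeffding's inequality, each average of $F$ over $\mathrm{ch}(v,a)$ is at most $F(x_v)+\eta/L$. Stopping at the first blocked node gives $\mathsf{reach}(1-\theta^\star)\le2\eta$. ∎

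## F Proof of Theorem 4.1

**Lemma F.1 (Envelope).** *Suppose the tree satisfies Lemma E.2, and $V^\star(u)\le y$ for all $(u,y)\in\mathcal D$.*

1. *Any returned $U$ satisfies $U(u)\le y$ for all $(u,y)\in\mathcal D$, and $V^\star(x)\le\mathsf{val}(U)+8\eta$.*
2. *If $x$ is not wide, the procedure does not abort.*

**Proof.** A function that exceeds a bound in $\mathcal D$ has nonpositive objective in step 1, so it is never added to $U$.

Put $g=(V^\star-U)_+$. The function $Q^\star_{t^+}$ is in the class and pays no penalty. So at termination, $\langle\Lambda_{\rm root},g\rangle\le2\eta$, and every violation for $g$ is at most $3\eta/L$. Induction up the tree gives
$$\mathsf{reach}(\theta g)\le\langle\Lambda_{\rm root},g\rangle+3\eta\le5\eta .$$
Hence $\mathsf{reach}(g)\le\mathsf{reach}(\theta g)+\mathsf{reach}(1-\theta)\le7\eta$. It follows that
$$V^\star(x)\le\mathsf{val}(V^\star)+\eta\le\mathsf{val}(U)+\mathsf{reach}(g)+\eta\le\mathsf{val}(U)+8\eta .$$

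For part 2, every set onto which we project contains $\Lambda^\star$. A violation is linear in $\Lambda$, with squared gradient norm at most $2n$. Each projection lowers it by more than $\eta/L$, and therefore lowers $\|\Lambda-\Lambda^\star\|_2^2$ by more than $\eta^2/(2nL^2)$. This squared distance starts at no more than $n^2$, so the limit on projections is never exceeded. ∎

The calls to $\mathsf{Eval}$ number at most $HN_1A\sum_{d\le L}(KN)^d$. This is $\mathsf P^{O(L)}$, and is at most $\delta/(2\delta')$ when $c_0$ is large.

**Lemma F.2 (Evaluation).** *With probability at least $1-\delta/2$, every call of depth $d$ satisfies*
$$V^\star(x)\le\mathsf{Eval}(x)\le V^\star(x)+\Gamma(x)+13d\eta .$$

**Proof.** For each call, we require the conclusions of Lemma E.2 and the following sampling property:

> For each $k\le K$ and $U\in\mathcal U$, if $\pi_k$ reaches $S(U)$ with probability above $\eta/K$, then one of the $N$ leaves drawn from $\pi_k$ lies in $S(U)$.

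This property fails with probability at most $K|\mathcal U|e^{-N\eta/K}\le\delta'/2$. Each call uses fresh randomness, so both requirements hold for all calls with probability at least $1-\delta/2$.

On this event, we use induction on $d$. The case $d=0$ is trivial. By induction, all values in $\mathcal D$ are upper bounds on $V^\star$. Lemma F.1 and $V^\star\le1$ then give the lower bound.

If $x$ is wide, then $\Gamma(x)=1$ and the upper bound is trivial. Otherwise no call to $\mathsf{Envelope}$ aborts. Put $S_k=S(U_k)$.

Fix $j<k$. At the leaves drawn from $\pi_j$, the function $U_k$ is at most the recursive estimate. By induction, none of these leaves lies in $S_k$. The sampling property gives $\mathbb P^{\pi_j}(S_k)\le\eta/K$.

The sets $S_j'=S_j\setminus\bigcup_{k>j}S_k$ are disjoint, and their indicators lie in $\mathcal G$. By Lemma E.2(2),
$$\sum_{j=1}^K\mathbb P^{\pi_j}(S_j)\le K\eta+\sum_j\mathsf{reach}(\mathbf 1_{S_j'})\le2K\eta+C_{t^+}(x)\le3K\eta .$$
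So some $j$ has $\mathbb P^{\pi_j}(S_j)\le3\eta$. For this $j$, Lemmas E.1 and E.2 give
$$\begin{aligned}\mathsf{val}(U_j)&\le\mathsf{val}(V^\star)+\mathsf{reach}(\Gamma)+13(d-1)\eta+3\eta\\&\le V^\star(x)+\Gamma(x)+13(d-1)\eta+5\eta .\end{aligned}$$
Adding $8\eta$ completes the induction. ∎

**Proof of Theorem 4.1.** Fix $h$. For the transition $(r,x'_{i,a})$ sampled at $(x_i,a)$, put $Y_i(a)=r+V^\star(x'_{i,a})$. This is an unbiased estimate of $Q_h^\star(x_i,a)$. On the event of Lemma F.2,
$$0\le\widehat Q_i(a)-Y_i(a)\le\Gamma(x'_{i,a})+13L\eta .$$

By Lemma E.1 and Hoeffding's inequality, the following hold with probability at least $1-\delta/(2H)$:

- $\frac1{N_1}\sum_{i,a}\Gamma(x'_{i,a})\le2\eta$;
- for every $f\in\mathcal Q_h$, the average of $Y_i(\pi_f(x_i))$ is within $\eta$ of its mean.

Compare the oracle's answer with $Q_h^\star$. Including the oracle's error of at most $\eta$, we obtain
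$$\mathbb E^{\hat\pi}\big[V^\star_h(x_h)-Q_h^\star(x_h,\hat\pi_h(x_h))\big]\le5\eta+13L\eta\le18H\eta .$$
By the performance difference identity (Kakade and Langford, 2002), $J(\pi^\star)-J(\hat\pi)$ is the sum of these expectations over $h$. With probability at least $1-\delta$, it is therefore at most $18H^2\eta\le\varepsilon$.

There are $\mathsf P^{O(L)}$ calls to $\mathsf{Eval}$. Each draws $n=\mathsf P^{O(L)}$ samples and makes $\mathrm{poly}(n,\mathsf P)$ queries and projections, each of size $\mathrm{poly}(n)$. The constraint on $\mathsf{reach}(1-\theta)$ is linear after adding one variable per node, so each projection is a convex quadratic program. This gives the stated bounds. ∎
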